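# Heavy Tails and a Sharp Threshold in the Kullback–Leibler Regularization of Fredholm Integral Equations of the Second Kind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crucinio and Johansen solve Fredholm equations of the second kind by minimizing a Kullback–Leibler residual, penalized by the divergence from a reference measure. They show that the minimizer has a finite second moment. For bounded Lipschitz Markov kernels with a Gaussian lower bound, and references with Gaussian tails, we show that this can be improved by exactly one logarithm. Heavy tails arise even in their fully Gaussian example: if the reference is more diffuse than the solution and their stabilizing constant is zero, the minimizer has log-normal tails, with an explicit exponent. In the same setting, their particle system has no spectral gap uniform in the number of particles. In dimension $d$, the regularization parameter has a sharp threshold $a_c/d$ above which the solution is not recovered.

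## 1 Introduction

We consider Fredholm integral equations of the second kind,
$$\pi(x)=\varphi(x)+\lambda\int_{\mathbb R^d}k(x,y)\pi(y)\,dy,\tag{1}$$
in which $\pi$ is an unknown probability density and $k(\cdot,y)$ is a transition density. The solution is the invariant law of a Markov chain, with restarts if $\lambda<1$. Extending a method for equations of the first kind [5], Crucinio and Johansen [6] approximate $\pi$ by the minimizer $\pi_{\alpha,\eta}$ of
$$\mathcal F_\alpha^\eta(\nu)=\mathrm{KL}\Big(\nu\,\Big|\,\varphi+\lambda\int k(\cdot,y)\,d\nu(y)+\eta\Big)+\alpha\,\mathrm{KL}(\nu|\pi_0).\tag{2}$$
Here $\pi_0$ is a reference measure, $\alpha>0$ is the regularization parameter and $\eta\ge0$ is a stabilizing constant. They compute the minimizer with $N$ interacting particles, taking $\eta=0$ in all experiments.

It is shown in [6] that the minimizer has a finite second moment, and its limits as $\alpha,\eta\to0$ are studied in the distance $\mathbf W_2$. For $\eta>0$, the particle system is shown to be exponentially ergodic at a rate depending on $N$. When all the data are Gaussian one might expect much more: Gaussian tails, a rate independent of $N$ and $\eta$, and a bias per coordinate which is small whenever $\alpha$ is. We show that all three expectations fail for the first example of [6], with a diffuse reference such as the one used there.

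Kullback–Leibler regularization is well studied for equations of the first kind [5, 17]. For the dynamics, the theory of mean-field Langevin diffusions gives exponential convergence [4, 16] and log-Sobolev inequalities uniform in $N$ [3, 13, 19]. Those results assume or imply a log-Sobolev inequality for the minimizer. The usual obstructions to uniformity are phase transitions [8] and degenerate or multiple minimizers [14, 15]. The obstruction found here is different. The functional is strictly convex and the confinement is quadratic, but the interaction cancels the confinement at infinity.

The cause is that the unknown appears in both arguments of the first divergence in (2). Excess mass near $x$ can be accounted for by placing a fraction $\varepsilon$ of that mass at points which the kernel sends to $x$. This costs only $\log(1/\varepsilon)$ per unit mass. The added mass must be accounted for in its turn, and for a contracting kernel the cascade runs off to infinity.

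We quantify three consequences, stated here for $\eta=0$ and a Gaussian reference more diffuse than the solution.

First, for the Ornstein–Uhlenbeck kernel with correlation $e^{-\beta}$,
$$\pi_{\alpha,0}(|x|\ge R)=\exp\big(-(1+o(1))(\log R)^2/\beta\big).$$
Gaussian kernels which contract more strongly produce power laws of every index greater than two. The moment $|x|^2\log(1+|x|)$ is finite for all kernels in our class, and no higher power of the logarithm has this property.

Second, for the Ornstein–Uhlenbeck kernel in high dimension, the cascade moves a positive fraction of the mass. We identify a constant $a_c\in(0,\infty)$ such that the error per coordinate vanishes if $\alpha d$ stays below $a_c$, and does not vanish if $\alpha d$ stays above it.

Third, for the same kernel, the spectral gap of the particle system is at most $\exp(-(2-o(1))\sqrt{\beta\log N})$. In the power-law examples it is polynomially small in $N$.

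Section 2 studies the tails of the minimizer, Section 3 the high-dimensional limit and Section 4 the particle system. Each also contains results for $\eta>0$. Proofs are in the appendices.

### 1.1 Notation

We identify measures with their densities and write $\nu[f]=\int f\,d\nu$. The Euclidean norm of $x$ is $|x|$, the Lebesgue measure of a set $A$ is $|A|$, and $\mathbf W_p$ is the $p$-Wasserstein distance. We set
$$K\nu(x)=\int k(x,y)\,d\nu(y),\qquad K^*f(y)=\int f(x)k(x,y)\,dx,\qquad M\nu=\varphi+\lambda K\nu+\eta .$$
Throughout, $\eta\in[0,1]$, $s=1/(1+\alpha)$ and $\pi_\alpha=\pi_{\alpha,0}$. The functional (2) is $+\infty$ when $\mathrm{KL}(\nu|\pi_0)=\infty$.

Constants $c,C>0$ may change from line to line. They may depend on $d$, $\alpha$, the data and auxiliary parameters such as $\varepsilon$, but never on $\eta$ or $N$.

## 2 The Minimization Problem

We first give a general moment bound, and then determine the tails for a family of Gaussian kernels.

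### 2.1 Moments of the Minimizer

**Assumption 1.** The following hold:

(a) $\lambda\in(0,1]$, and $k$ and $\varphi$ are nonnegative, bounded and Lipschitz, with $\int k(x,y)\,dx=1$ for all $y$ and $\int\varphi=1-\lambda$.

(b) $k(x,y)\ge c\exp(-C(|x|^2+|y|^2))$.

(c) $\pi_0=e^{-U}$, with $U$ continuous and $c|x|^2-C\le U(x)\le C(1+|x|^2)$.

Under this assumption (2) has a unique minimizer, also for $\eta=0$ (Lemma 1). The second moment in [6, Lemma 2] comes from the penalty alone. The residual contributes one further logarithm.

**Proposition 1.** Under Assumption 1, for any $\alpha>0$,
$$\sup_{\eta\in[0,1]}\int|x|^2\log(1+|x|)\,d\pi_{\alpha,\eta}(x)<\infty .$$

*Proof.* See Appendix A.2.

### 2.2 Tails for Gaussian Kernels

**Assumption 2.** For some $\lambda\in(0,1]$ and $v>1$,
$$k(x,y)=\mathcal N(x;m(y),\sigma^2\mathrm{Id}),\qquad\varphi=(1-\lambda)\mathcal N(0,\mathrm{Id}),\qquad\pi_0=\mathcal N(0,v\,\mathrm{Id}).$$
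Here $m(y)=h(|y|)y/|y|$, where $h$ is smooth and odd with $0<h'\le1$. We set $\rho=\lim_{t\to\infty}h(t)/t$ and $\sigma^2=1-\rho^2$. One of the following holds:

- *Linear case:* $h(t)=e^{-\beta}t$ with $\beta>0$.
- *Power case:* $h(t)=t^\kappa$ for large $t$, with $\kappa\in(0,1)$.
- *Logarithmic case:* $h(t)=\sqrt{\log t}\,\log\log t$ for large $t$.

These data satisfy Assumption 1 above and Assumptions 1–3 of [6]. In each case (1) has a unique probability solution, and $\pi[e^{|x|^2/(2u)}]<\infty$ for every $u>1$ (Appendix B). The linear case has solution $\mathcal N(0,\mathrm{Id})$. It is the example of [6, Sec. 5.1], with the arguments of the kernel ordered so that this is the solution.

Define
$$\Lambda(R)=\frac{(\log R)^2}{\beta}\quad\text{(linear case)},\qquad\Lambda(R)=\frac{2\log R}{1-\kappa}\quad\text{(power case)}.$$

**Proposition 2.** Under Assumption 2, in the linear or power case, let $\alpha>0$ and $\varepsilon\in(0,1)$. There exists $C$ such that for all $R\ge C$ and $\eta\in[0,1]$,
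$$e^{-(1+\varepsilon)\Lambda(R)}-\eta R^C\le\pi_{\alpha,\eta}(|x|\ge R)\le e^{-(1-\varepsilon)\Lambda(R)}.$$
In particular, $-\log\pi_\alpha(|x|\ge R)\sim\Lambda(R)$ as $R\to\infty$.

*Proof.* See Appendix B.2.

The exponent does not depend on $\alpha$, $\lambda$, $v$ or $d$. With $\beta=1/2$ and $\pi_0=\mathcal N(0,2^2)$, as in [6], the tail is $\exp(-(2+o(1))(\log R)^2)$. Thus $\pi_\alpha$ has no exponential moment, and so satisfies neither a Poincaré nor a log-Sobolev inequality.

The proof makes precise the approximate recursion $R^2T(R)\approx T(h(R))$ for the tail $T$. Log-normal asymptotics for recursions which rescale their argument are classical [7].

The logarithmic case shows that the power of the logarithm in Proposition 1 is optimal.

**Proposition 3.** Under Assumption 2, in the logarithmic case, for any $\alpha>0$ and $q>1$,
$$\int|x|^2\log^q(1+|x|)\,d\pi_\alpha(x)=\infty .$$

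*Proof.* See Appendix B.3.

In this example $\mathbf W_p(\pi_\alpha,\pi)=\infty$ for all $\alpha>0$ and $p>2$. Hence $\mathbf W_2$, used in [6, Prop. 2], is the strongest Wasserstein distance in which a general consistency result could hold.

### 2.3 Concentrated Reference Measures

The heavy tails are caused by the diffuse reference, as the next result shows.

**Proposition 4.** Under Assumption 1, suppose that $\lambda<1$, that $\pi_0\le C_0\varphi$ for some $C_0$, and that $\mathrm{KL}(\pi|\pi_0)<\infty$. For any $\gamma\in(1,1/\lambda)$ and all sufficiently small $\alpha$,
$$\pi_\alpha\le\gamma\sum_{n\ge0}(\gamma\lambda)^nK^n\varphi .$$

*Proof.* See Appendix A.3.

For the linear kernel with $\lambda<1$ and small $\alpha$, there is therefore a transition at $v=1$. If $v\le1$ then $\pi_\alpha\le C\pi$, while if $v>1$ the tails are log-normal.

## 3 The High-Dimensional Limit

For small $\alpha$ and fixed $d$, the tails above may carry very little mass. In high dimension the same mechanism affects the bulk. A single step of the cascade already gives a general bound.

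**Proposition 5.** Under Assumption 1, suppose that $\pi_0=K\nu$ for a probability measure $\nu$ with $D=\mathrm{KL}(\nu|\pi_0)<\infty$. Then, whatever the forcing,
$$\mathrm{KL}(\pi_\alpha|\pi_0)\le\frac1\alpha\Big(1+\log\frac{1+(1+\alpha)D}{\lambda}\Big).$$

*Proof.* See Appendix C.1.

If $k$, $\pi_0$ and $\nu$ are $d$-fold products, then $D$ is proportional to $d$. For fixed $\alpha$ and $\lambda$, the minimizer then stays within divergence $O(\log d)$ of the reference, even when the solution is at divergence of order $d$.

For the linear case we locate the transition exactly. For $u>0$ and a probability measure $w$ on $(0,\infty)$, let
$$S(u)=\sigma^2+\rho^2u,\qquad\bar Mw=(1-\lambda)\delta_1+\lambda S_\#w,\qquad J(u)=\frac12\Big(\frac uv-1-\log\frac uv\Big),$$
where $S_\#w$ is the image of $w$ under $S$. Define
$$a_c=\inf\Big\{\frac{\mathrm{KL}(w|\bar Mw)}{J(1)-w[J]}:\ w[J]<J(1)\Big\}.\tag{3}$$
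This constant depends only on $\beta$, $\lambda$ and $v$.

**Proposition 6.** Under Assumption 2, in the linear case, $0<a_c<\infty$. Let $d\to\infty$ with $\beta,\lambda,v$ fixed and $\alpha=\alpha_d>0$.

(a) If $\limsup\alpha d<a_c$, then $\mathrm{KL}(\pi_\alpha|\pi)=o(d)$.

(b) If $\liminf\alpha d>a_c$, there exists $\varepsilon>0$ such that, for any choice of $\eta=\eta_d\in[0,1]$,
$$\liminf_{d\to\infty}\pi_{\alpha,\eta}\big(|x|^2>(1+\varepsilon)d\big)>0 .$$

(c) For all $\alpha$ and $d$,
$$\mathrm{KL}(\pi_\alpha|\pi_0)\le\frac1\alpha\Big(1+\log\frac{2+\alpha d}{\lambda\rho^2}\Big),$$
which is $o(d)$ if $\alpha d\to\infty$.

*Proof.* See Appendix C.2.

By Talagrand's inequality, $\mathbf W_2^2(\pi_\alpha,\pi)/d\to0$ in case (a). In case (b), $\mathbf W_2^2(\pi_{\alpha,\eta},\pi)/d$ is bounded away from zero for large $d$, because $|x|^2/d$ concentrates at 1 under $\pi$. When $\alpha d\to\infty$ we have $\mathbf W_2^2(\pi_\alpha,\pi_0)/d\to0$, so the method returns the reference instead of the solution.

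This effect is invisible on product measures. For $\lambda=1$ we have $\mathcal F^0_\alpha(\nu^{\otimes d})=d\,\mathcal F^0_\alpha(\nu)$, so the marginals of the best product measure do not depend on $d$. The competitors which defeat it are scale mixtures of Gaussians.

## 4 Particle System

For $x^{1:N}\in(\mathbb R^d)^N$ with empirical measure $\pi^N$, define the probability density
$$\Pi^N(x^{1:N})\propto\prod_{i=1}^N\big(M\pi^N(x_i)\big)^s\,\pi_0(x_i)^{1-s}.\tag{4}$$
Differentiating (4) shows that the particle system [6, Eq. (11)] is the Langevin diffusion
$$d\boldsymbol X_t=(1+\alpha)\nabla\log\Pi^N(\boldsymbol X_t)\,dt+\sqrt{2(1+\alpha)}\,d\boldsymbol B_t .$$
Its spectral gap is
$$g_{N,\eta}=(1+\alpha)\inf_f\frac{\Pi^N[|\nabla f|^2]}{\operatorname{Var}_{\Pi^N}(f)},$$
where the infimum is over nonconstant Lipschitz functions.

To transfer Proposition 2 to the particles, we need a quantitative version of [6, Prop. 7] which is uniform in $\eta$.

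**Proposition 7.** Under Assumption 2, for any $\alpha>0$, $\eta\in[0,1]$ and $N\ge4$,
$$\mathrm{KL}(\Pi^N|\pi_{\alpha,\eta}^{\otimes N})\le\begin{cases}e^{C\sqrt{\log N}}&\text{in the linear case},\\ CN^{1-c}&\text{in the power case}.\end{cases}$$

*Proof.* See Appendix D.1.

**Proposition 8.** Under Assumption 2, fix $\alpha>0$ and let $n=\min(N,1/\eta)$, with $n=N$ if $\eta=0$. As $n\to\infty$,
$$g_{N,\eta}\le\begin{cases}\exp\big(-(2-o(1))\sqrt{\beta\log n}\big)&\text{in the linear case},\\ Cn^{-c}&\text{in the power case}.\end{cases}$$

*Proof.* See Appendix D.2.

In [6, Prop. 6] the semigroup $P_t$ of the particle system is shown to contract $\mathbf W_1$ by a factor $C_N\rho_N^t$. Any such estimate gives $\operatorname{Var}_{\Pi^N}(P_tf)=O(\rho_N^{2t})$ for Lipschitz $f$. By the spectral theorem, $\log(1/\rho_N)\le g_{N,\eta}$. Hence $\rho_N$ must tend to 1 whenever $N\to\infty$ and $\eta\to0$, whatever the prefactor $C_N$.

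## 5 Discussion

A diffuse reference is usually regarded as the cautious choice. For the functional (2) with $\eta=0$, it can turn a Gaussian solution into one with barely more than two moments. Among the kernels of Assumption 2, stronger contraction gives heavier tails. For small $\alpha$ and $\lambda<1$, a reference dominated by the forcing avoids this. In high dimension, $\alpha$ must be of order at most $1/d$ in the diffuse Gaussian example. This restriction concerns the minimizer itself, so it applies to every algorithm which minimizes (2).

Proposition 8 is an upper bound, and we do not prove a matching lower bound. It does not exclude a gap uniform in $N$ for a fixed $\eta>0$. Like [6, Prop. 6], it concerns labelled particles, and symmetric observables may relax faster. We have also not determined the tails for $v<1$ when $\lambda=1$ or $\alpha$ is large.

## Appendix A. The First-Order Condition and Its Consequences

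In all the appendices we write
$$\mathcal F=\mathcal F^\eta_\alpha,\qquad\mu=\pi_{\alpha,\eta},\qquad r=\frac{\mu}{M\mu},\qquad V=\lambda K^*r .$$
Since $\lambda rK\mu\le\mu$, we have $\mu[V]\le1$.

### A.1 Auxiliary Result

The following is the first-order condition familiar from mean-field optimization [11]. We include a proof because $V$ is unbounded in our setting.

**Lemma 1.** Under Assumption 1, the minimizer $\mu$ exists, is unique and is positive almost everywhere. With $\zeta=\mathcal F(\mu)-\mu[V]$, almost everywhere
$$\log r-V+\alpha\log(\mu/\pi_0)=\zeta,\qquad\text{that is,}\qquad\mu=e^{s\zeta}(M\mu)^s\pi_0^{1-s}e^{sV}.\tag{5}$$
Moreover,
$$|\zeta|+\mu[|x|^2]+\mu[\log^+r]\le C,\qquad ce^{-C|x|^2}\le M\mu(x)\le C,\tag{6}$$
and $\pi_{\alpha,\eta}\to\pi_\alpha$ weakly as $\eta\to0$.

*Proof.* Let $\bar\pi$ be the probability density proportional to $\pi_0^{1-s}$. Both $\mathrm{KL}(\nu|\pi_0)$ and $\mathrm{KL}(\nu|\bar\pi)$ are finite exactly when $\nu$ has finite second moment and finite entropy. Up to a constant independent of $\eta$,
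$$\mathcal F(\nu)=(1+\alpha)\mathrm{KL}(\nu|\bar\pi)-\nu[\log M\nu].$$
The function $M\nu$ is uniformly bounded, and depends continuously on $(\nu,\eta)$ for locally uniform convergence. So the last term is bounded below and jointly lower semicontinuous in $(\nu,\eta)$. The first term has weakly compact sublevel sets, so a minimizer exists. It is unique because $(a,b)\mapsto a\log(a/b)$ is convex and the penalty is strictly convex.

From $\mathcal F(\mu)\le\mathcal F^0_\alpha(\pi_0)<\infty$ we get $|\zeta|\le C$ and $\mathrm{KL}(\mu|\bar\pi)\le C$, and hence $\mu[|x|^2]\le C$. A fixed ball therefore has $\mu$-mass at least $1/2$, which gives the lower bound on $M\mu$. The inequality $\log^+r\le\log^+(\mu/\bar\pi)+C(1+|x|^2)$ completes (6). The weak convergence follows from tightness, joint lower semicontinuity, uniqueness and $\mathcal F^\eta_\alpha(\pi_{\alpha,\eta})\le\mathcal F^0_\alpha(\pi_\alpha)$.

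Suppose that $\mu$ vanishes on a bounded set of positive measure. Let $\omega$ be uniform on that set and put $\mu_t=(1-t)\mu+t\omega$. As $M\mu_t\ge(1-t)M\mu$, we have
$$\mathcal F(\mu_t)\le\mathcal F(\mu)+(1+\alpha)t\log t+O(t).$$
This contradicts minimality for small $t$.

Finally, let $f$ be bounded with $\mu[f]=0$, and put $\mu_t=(1+tf)\mu$. Then $M\mu_t=(1+t\tilde f)M\mu$, where $\tilde f=\lambda K(f\mu)/M\mu$ is bounded and $\mu[\tilde f]=\mu[fV]$. We may differentiate under the integral at $t=0$ to obtain
$$\mu\big[f\,(\log r-V+\alpha\log(\mu/\pi_0))\big]=0 .$$
The expression in parentheses is therefore constant. Integrating it against $\mu$ identifies the constant as $\zeta$. ∎

### A.2 Proof of Proposition 1

Since $1-s=s\alpha$, (5) and (6) give $\mu\le Ce^{s(V-\alpha U)}$. Thus
$$\mu(x)\le Ce^{-c|x|^2}\quad\text{on the set }\{V\le\alpha U/2\}.\tag{7}$$
Outside this set $|x|^2\le C(1+V)$. It therefore suffices to bound $\mu[V\log^+V]$. The function $t\log^+t$ is convex and vanishes at 0, so Jensen's inequality gives $V\log^+V\le\lambda K^*(r\log^+r)$. Hence
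$$\mu[V\log^+V]\le\int(r\log^+r)\,\lambda K\mu\le\mu[\log^+r]\le C.\qquad∎$$

### A.3 Proof of Proposition 4

Here $\eta=0$. Set $\nu_0=0$ and $\nu_{n+1}=\min(\mu,\gamma M\nu_n)$. This sequence increases to a positive function $\nu$ satisfying
$$\nu=\min(\mu,\gamma M\nu),\qquad\nu\le\gamma\sum_{n\ge0}(\gamma\lambda)^nK^n\varphi .$$
We show that $\xi=\mu-\nu$ vanishes for small $\alpha$.

Let $\tilde r=\nu/M\nu$. Then $\tilde r\le\gamma$, with equality where $\xi>0$. The gradient of the convex function $(a,b)\mapsto a\log(a/b)$ is monotone. Comparing it at $(\mu,M\mu)$ and at $(\nu,M\nu)$ gives
$$\xi\log r-\lambda rK\xi\ \ge\ \xi\log\tilde r-\lambda\tilde rK\xi\ \ge\ \xi\log\gamma-\lambda\gamma K\xi .$$
Integration yields $\xi[\log r-V]\ge(\log\gamma-\lambda\gamma)\,\xi[1]$. Where $\xi>0$ we also have $\mu\ge\nu\ge\varphi\ge\pi_0/C_0$. If $\xi\ne0$, then (5) implies
$$\zeta\ge\log\gamma-\lambda\gamma-\alpha\log C_0 .$$

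On the other hand, $\mathcal F(\mu)\le\mathcal F(\pi)=\alpha D$ with $D=\mathrm{KL}(\pi|\pi_0)$. The function $\lambda K\mu/M\mu$ takes values in $[0,1]$. Its integral is $\mu[V]$ against $\mu$, and $\lambda$ against $M\mu$. Pinsker's inequality gives $\mu[V]\ge\lambda-\sqrt{\alpha D/2}$, so
$$\zeta\le-\lambda+\alpha D+\sqrt{\alpha D/2}.$$
Since $\log\gamma-\lambda\gamma>-\lambda$ for $\gamma\in(1,1/\lambda)$, the two bounds are incompatible for small $\alpha$. ∎

## Appendix B. Tails of the Minimizer

Assumption 2 is in force. We write
$$\psi_u(x)=e^{|x|^2/(2u)},\qquad T(R)=\mu(|x|\ge R),\qquad I(R)=\int_{|x|\le R}r(x)\,dx .$$

For $u>1$, the function $K^*\psi_u(y)$ is a multiple of $\exp\big(|m(y)|^2/(2(u-\sigma^2))\big)$, which is $o(\psi_u(y))$ at infinity. The transition density $\varphi(x)+\lambda k(x,y)$ is positive and continuous. By the Foster–Lyapunov criterion [12, Ch. 14] it has a unique invariant law $\pi$, and $\pi[\psi_u]<\infty$. This proves the claim made after Assumption 2.

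### B.1 Auxiliary Results

**Lemma 2.** For all $y$ and all $R\ge1$,
$$V(y)\le C(1+|y|^2),\qquad I(R)\le CR^d(1+h^{-1}(R))^2 .$$
In particular, $I$ grows at most polynomially in the linear and power cases, and $I(R)\le e^{o(R^2)}$ in the logarithmic case.

*Proof.* Write $V=G\circ m$, where $G(z)=\lambda\int r(x)\mathcal N(x;z,\sigma^2\mathrm{Id})\,dx$. By the Cauchy–Schwarz inequality,
$$G(z)^2\le e^{|z'|^2/\sigma^2}G(z+z')G(z-z').$$
Fix $y$ and put $\delta=h(|y|+1)-h(|y|)$, so that $ce^{-|y|}\le\delta\le1$. The last inequality shows that $G\ge e^{-1/(2\sigma^2)}V(y)$ on a set $E$ filling at least half of the ball $B(m(y),\delta)$.

The map $m$ is a 1-Lipschitz bijection. Hence $|m^{-1}E|\ge c\delta^d$, and $m^{-1}E\subset B(0,|y|+1)$ by the choice of $\delta$. By (5) and (6),
$$1\ge\mu(m^{-1}E)\ge\exp\big(cV(y)-C(1+|y|^2)\big).$$
This is the first bound. For the second, cover $B(0,R)$ by $CR^d$ unit balls centred in it, and use $\int_{B(z,1)}r\le CG(z)$. ∎

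Being an everywhere finite Gaussian convolution, $G$ is continuous. From now on we use the continuous positive versions of $\mu$ and $r$ given by (5).

The next lemma is the only step of this appendix which uses $v>1$.

**Lemma 3.** There exists $u_0>1$ such that $\mu\ge c/\psi_{u_0}$.

*Proof.* Call $u$ admissible if $\mu\ge c/\psi_u$. By (5) and $V\ge0$, a bound $M\mu\ge c/\psi_t$ makes $(s/t+(1-s)/v)^{-1}$ admissible. Such a bound holds for every $t<\sigma^2$, because a fixed ball has $\mu$-mass at least $1/2$. This settles the power and logarithmic cases, where $\sigma=1$.

In the linear case, if $u$ is admissible we may take $t=S(u)$. The map $u\mapsto(s/S(u)+(1-s)/v)^{-1}$ is continuous on $[0,1]$ and strictly exceeds $u$ there. Finitely many iterations therefore give an admissible value above 1. ∎

**Lemma 4.** Let $\theta\in(0,1)$.

(a) For $1\le a<b$, put $a'=h^{-1}((1-\theta)a)$ and $b'=h^{-1}((1+\theta)b)$. Then
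$$\mu(a\le|x|\le b)\le C\int_{a'\le|y|\le b'}(1+|y|^2)\,d\mu(y)+CI(b)\big(e^{-\theta^2a^2/2}+\eta\big).$$

(b) For $R\ge C$,
$$R^2T(R)\le CT\big((1-\theta)h(R)\big)+CI(h(R))\,e^{-\theta^2h(R)^2/2}+Ce^{-cR^2}.$$

*Proof.* (a) Let $A=\{a\le|x|\le b\}$. Since $\mu=rM\mu$,
$$\mu(A)=\int_Ar\,(\varphi+\eta)+\int\Big(\lambda\int_Ar(x)k(x,y)\,dx\Big)d\mu(y).$$
The first term is at most $CI(b)(e^{-a^2/2}+\eta)$. If $|y|\in[a',b']$, we bound the inner integral by $V(y)$ and apply Lemma 2. Otherwise $|x-m(y)|\ge\theta a$ on $A$. As $\sigma\le1$, the inner integral is then at most $CI(b)e^{-\theta^2a^2/2}$.

(b) By (7),
$$cR^2\big(T(R)-Ce^{-cR^2}\big)\le\int_{|y|\ge R}V\,d\mu=\lambda\int\!\!\int_{|y|\ge R}r(x)k(x,y)\,d\mu(y)\,dx .$$
The region $|x|\ge(1-\theta)h(R)$ contributes at most $T((1-\theta)h(R))$, because $\lambda rK\mu\le\mu$. On its complement $|x-m(y)|\ge\theta h(R)$, which gives the second term. ∎

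### B.2 Proof of Proposition 2

**Upper bound.** Let $\Phi(R)=T(R)e^{(1-\varepsilon)\Lambda(R)}$ and $R'=(1-\theta)h(R)$. For $\theta$ small enough, in both cases,
$$(1-\varepsilon)\big(\Lambda(R)-\Lambda(R')\big)\le(2-\varepsilon)\log R+C .$$
The last two terms in Lemma 4(b) are $O(e^{-R^c})$. Hence $\Phi(R)\le\frac12\Phi(R')+1$ for $R\ge R_1$, with $R_1$ independent of $\eta$ and so large that $R'\ge1$. Since $R'\le(1-\theta)R$ and $\Phi\le C$ on $[1,R_1]$, induction gives $\Phi\le C$ on $[1,\infty)$. Applying this with $\varepsilon/2$ in place of $\varepsilon$ removes the constant.

**Lower bound: the cascade.** Fix $0<\theta'<\theta<1-\rho$. For large $a_0$ set $b_0=2a_0$ and
$$a_{n+1}=h^{-1}((1-\theta)a_n),\qquad b_{n+1}=h^{-1}((1+\theta)b_n),\qquad p_n=\mu(a_n\le|x|\le b_n).$$
Then $a_{n+1}\ge(1+c)a_n$ and $n+\log b_n\le C\log a_n$, uniformly in large $a_0$. Let $\Gamma_n=\prod_{j=1}^n(C_1b_j^2)$ for a large constant $C_1$. Iterating Lemma 4(a) gives
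$$p_0\le\Gamma_np_n+C\sum_{j<n}\Gamma_jI(b_j)\big(e^{-\theta^2a_j^2/2}+\eta\big).$$
By Lemma 2, $\log(\Gamma_jI(b_j))\le C(\log a_j)^2$. The Gaussian terms therefore sum to at most $\exp(-(\theta^2-o(1))a_0^2/2)$ as $a_0\to\infty$, uniformly in $n$ and $\eta$. The terms containing $\eta$ sum to at most $\Gamma_n\eta a_n^C$. Thus, for all sufficiently large $a_0$,
$$p_0\ge e^{-\theta'^2a_0^2/2}\quad\Longrightarrow\quad T(a_n)\ge p_n\ge\frac{p_0}{2\Gamma_n}-\eta a_n^C\quad\text{for all }n.\tag{8}$$
It remains to start the cascade and to estimate $\Gamma_n$.

**Power case.** Here $\rho=0$, so we may take $\theta'>u_0^{-1/2}$. By Lemma 3, the hypothesis of (8) holds for every large $a_0$. Both $\log a_n$ and $\log b_n$ equal $\kappa^{-n}(\log a_0+O(1))$, uniformly in $n$ and $a_0$. If $A$ is large and $a_0\ge A$, it follows that
$$\log\Gamma_n\le\frac{2\kappa^{-n}}{1-\kappa}(\log a_0+C)\le(1+\varepsilon/2)\Lambda(a_n).$$
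Every $R\ge A$ equals $a_n$ for some $n$ and some $a_0\in[A,h^{-1}((1-\theta)A)]$. On this interval $p_0\ge c$, so (8) gives the result.

**Linear case.** First let $\eta=0$. We claim that $\mu[\psi_u]=\infty$ for every $u>1$. Suppose that $\mu[\psi_u]<\infty$ for some $u>1$. The inequality
$$\frac{|x-\rho y|^2}{\sigma^2}+\frac{|y|^2}{u}\ge\frac{|x|^2}{S(u)},$$
together with $S(u)>1$, gives $M\mu\le C/\psi_{S(u)}$. Since $\mu=rM\mu$ and $I$ grows polynomially, $\mu[\psi_{u'}]<\infty$ for all $u'>S(u)$. The iterates of $S$ converge to 1, so $\mu[\psi_{u_0}]<\infty$. This contradicts Lemma 3 and proves the claim.

Consequently, for any $\theta'>0$ there are arbitrarily large $a_0$ with
$$\pi_\alpha(a_0<|x|<2a_0)>e^{-\theta'^2a_0^2/2}.$$
Take $\theta'=\theta/2$ and fix such an $a_0$ for which (8) applies. By Lemma 1, the same inequality holds for $\pi_{\alpha,\eta}$ whenever $\eta\le\eta_0$, for some $\eta_0>0$.

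With $\beta_\pm=\beta+\log(1\pm\theta)$, we have $\log a_n=n\beta_-+O(1)$ and $\log\Gamma_n=\beta_+n^2+O(n)$. For $a_{n-1}<R\le a_n$ and $\eta\le\eta_0$, (8) gives
$$T(R)\ge\exp\Big(-\Big(\frac{\beta_+}{\beta_-^2}+o(1)\Big)(\log R)^2\Big)-\eta R^C .$$
We choose $\theta$ so that $\beta_+/\beta_-^2<(1+\varepsilon)/\beta$. For $\eta>\eta_0$, the asserted lower bound is negative once $R$ is large. ∎

### B.3 Proof of Proposition 3

Let $\eta=0$ and $u_0^{-1/2}<\theta<1$. Put $p(R)=\mu(R\le|x|\le2R)$ and $t(R)=h^{-1}((1-\theta)R)$, so that $\log t(R)=R^{2-o(1)}$. Lemmas 2 and 4(a) give
$$p(R)\le C\int_{|y|\ge t(R)}|y|^2\,d\mu(y)+e^{-(\theta^2-o(1))R^2/2}.\tag{9}$$
Suppose that $\mu[|x|^2\log^q(1+|x|)]<\infty$ for some $q>1$. We apply (9) three times.

1. It gives $p(R)\le R^{-2q+o(1)}$. Summing over dyadic $R$ shows that $\mu[|x|^{1+q}]<\infty$.
2. The integral in (9) is now $O(t(R)^{1-q})$. Hence $p(R)\le e^{-R}$ for large $R$.
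3. The integral in (9) is now $O(e^{-t(R)/2})$. Hence $p(R)\le e^{-(\theta^2-o(1))R^2/2}$.

Since $\theta^2>1/u_0$, the last bound contradicts Lemma 3. ∎

## Appendix C. Proofs for the High-Dimensional Limit

### C.1 Proof of Proposition 5

Let $\nu_\varepsilon=(1-\varepsilon)\pi_0+\varepsilon\nu$. Then $M\nu_\varepsilon\ge\lambda\varepsilon\pi_0$, and $\mathrm{KL}(\nu_\varepsilon|\pi_0)\le\varepsilon D$ by convexity. For $\eta=0$ the residual is nonnegative, so
$$\alpha\mathrm{KL}(\pi_\alpha|\pi_0)\le\mathcal F^0_\alpha(\nu_\varepsilon)\le\log\frac1{\lambda\varepsilon}+(1+\alpha)\varepsilon D .$$
Take $\varepsilon=1/(1+(1+\alpha)D)$. ∎

### C.2 Proof of Proposition 6

For $w$ with $w[J]<\infty$, let $\nu_w=\int\mathcal N(0,u\,\mathrm{Id})\,dw(u)$. Then $\varphi+\lambda K\nu_w=\nu_{\bar Mw}$, and $\mathrm{KL}(\mathcal N(0,u\,\mathrm{Id})|\pi_0)=dJ(u)$. Data processing and convexity give, for every $\eta$,
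$$\mathcal F(\mu)\le\mathcal F^0_\alpha(\nu_w)\le\mathrm{KL}(w|\bar Mw)+\alpha d\,w[J].\tag{10}$$
We shall also use Chernoff's bounds:
$$\pi_0(|x|^2\le ud)\le e^{-dJ(u)}\quad(u\le v),\qquad\pi_0(|x|^2\ge ud)\le e^{-dJ(u)}\quad(u\ge v).\tag{11}$$

**Part (c) and finiteness of $a_c$.** Let $v_n=1+\rho^{-2n}(v-1)$, so that $v_0=v$ and $S(v_{n+1})=v_n$. For $0<\varepsilon\le\rho^2/2$ take
$$w=(1-\varepsilon)\sum_{n\ge0}\varepsilon^n\delta_{v_n}.$$
Then $\bar Mw(\{v_n\})=\lambda\varepsilon\,w(\{v_n\})$ for every $n$, so $\mathrm{KL}(w|\bar Mw)=\log(1/(\lambda\varepsilon))$. Moreover $J(v_0)=0$ and $J(v_n)\le\rho^{-2n}/2$, so $w[J]\le\varepsilon/\rho^2$. A small $\varepsilon$ shows that $a_c<\infty$. The choice $\varepsilon=\rho^2/(2+\alpha d)$ in (10) proves (c).

**Positivity of $a_c$.** Put $\Delta=J(1)-J$. By convexity of $J$, we have $\Delta(u)\le(u-1)_+/2$. For large $u$ we also have $\Delta(u)\le-(u-1)/(4v)$. Let
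$$\delta=\frac{\sigma^2}{4v},\qquad f(u)=\min\Big(\frac{a(u-1)_+}{\sigma^2},\,\delta\Big).$$
We claim that, for small $a>0$,
$$f-(e^{f\circ S}-1)\ge a\Delta .\tag{12}$$
Note that $e^t-1\le(1+\delta)t$ on $[0,\delta]$.

- If $a(u-1)\le\sigma^2\delta$, then $f(S(u))=\rho^2f(u)$. The left side of (12) is at least $(\sigma^2-\delta)f(u)\ge a(u-1)_+/2$.
- Otherwise the left side is at least $-\delta^2$. For small $a$ this case forces $u$ to be large, so $a\Delta(u)\le-\sigma^2\delta/(4v)=-\delta^2$.

This proves (12). Since $f\ge0$ and $f(1)=0$, the variational formula for the divergence gives
$$\mathrm{KL}(w|\bar Mw)\ge w[f]-\bar Mw[e^f-1]\ge w\big[f-(e^{f\circ S}-1)\big]\ge a\,w[\Delta].$$
Thus $a_c\ge a>0$.

**Part (a).** Let $w_d$ be the law of $|x|^2/d$ under $\mu=\pi_\alpha$. Comparison with $\pi$ gives
$$\mathrm{KL}(\mu|M\mu)+\alpha\mathrm{KL}(\mu|\pi_0)\le\alpha d\,J(1).\tag{13}$$
By (11), $\pi_0[\exp((d-1)J(|x|^2/d))]\le2d$. The Donsker–Varadhan inequality then gives $(d-1)w_d[J]\le\mathrm{KL}(\mu|\pi_0)+\log(2d)$. With (13) we obtain
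$$w_d[J]\le\mathrm{KL}(\mu|\pi_0)/d+o(1)\le J(1)+o(1).\tag{14}$$
In particular $(w_d)$ is tight on $(0,\infty)$. Consider a subsequence along which $w_d\to w$ and $\alpha d\to a<a_c$.

If $Y\sim\mu$ and $Z$ is an independent standard Gaussian vector, then $|\rho Y+\sigma Z|^2/d-S(|Y|^2/d)\to0$ in probability. So the law of $|x|^2/d$ under $M\mu$ converges to $\bar Mw$. Data processing, lower semicontinuity, (13) and (14) give
$$w[J]\le J(1),\qquad\mathrm{KL}(w|\bar Mw)\le a\,(J(1)-w[J]).$$
As $a<a_c$, definition (3) forces $w[J]=J(1)$, and hence $w=\bar Mw$. Since $\bar M^nw\to\delta_1$, we conclude that $w=\delta_1$.

Thus $w_d\to\delta_1$. By (14), the nonnegative function $J$ is uniformly integrable under $(w_d)$. As $u\le C(1+J(u))$, we get $\mu[|x|^2]/d\to1$. Finally, by (13),
$$\mathrm{KL}(\mu|\pi)=\mathrm{KL}(\mu|\pi_0)+\mu[\log(\pi_0/\pi)]\le\tfrac12(1-1/v)\big(\mu[|x|^2]-d\big)=o(d).$$

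**Part (b).** Choose $a$ with $a_c<a<\liminf\alpha d$. By (3), there exist $w$ and $\varepsilon\in(0,v-1)$ such that
$$\mathrm{KL}(w|\bar Mw)<a\,\big(J(1+\varepsilon)-w[J]\big).\tag{15}$$
Let $A=\{|x|^2\le(1+\varepsilon)d\}$, and suppose that $p=\mu(A)\to1$ along a subsequence. Integrate the first identity in (5) over $A$ against $\mu$. The log-sum inequality gives
$$p\,\zeta\ge p\log\frac{p}{1+\eta|A|}-\mu[V]+\alpha p\log\frac{p}{\pi_0(A)}.$$
Using $\mathcal F(\mu)=\zeta+\mu[V]$, $\mu[V]\le1$ and (11), we find
$$\mathcal F(\mu)\ge\alpha d\,\big(J(1+\varepsilon)-o(1)\big)-\log(1+\eta|A|)-o(1).\tag{16}$$

We next show that $\eta|A|\to0$. Write $\mathrm{Ent}$ for differential entropy. Gaussians maximize entropy for a given second moment, so $\log|A|\le\mathrm{Ent}(\mathcal N(0,(1+\varepsilon)\mathrm{Id}))$. For $\eta>0$ it follows that
$$\mathcal F(\mu)\le\mathcal F(\pi_0)\le-\log\eta-\mathrm{Ent}(\pi_0)\le-\log(\eta|A|)-\frac d2\log\frac v{1+\varepsilon}.$$
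The first term on the right of (16) is eventually nonnegative. Comparing the two bounds gives $\log(1+1/(\eta|A|))\to\infty$, as required.

Now (10) and (16) give
$$\alpha d\,\big(J(1+\varepsilon)-w[J]-o(1)\big)\le\mathrm{KL}(w|\bar Mw)+o(1),$$
which contradicts (15). ∎

## Appendix D. Particle System

### D.1 Proof of Proposition 7

Let $P=\mu^{\otimes N}$ and
$$H(x^{1:N})=\sum_{i=1}^N\Big(\log\frac{M\pi^N(x_i)}{M\mu(x_i)}-V(x_i)+\mu[V]\Big).$$
By (4) and (5), $\Pi^N=e^{sH}P/Z$ with $Z=P[e^{sH}]$. Jensen's inequality gives
$$\log Z\ge sP[H],\qquad(1-s)\Pi^N[H]\le\log P[e^H]-\log Z .$$
Since $\mathrm{KL}(\Pi^N|P)=s\Pi^N[H]-\log Z$, we obtain
$$\alpha\,\mathrm{KL}(\Pi^N|P)\le\log P[e^H]-P[H].\tag{17}$$
This reduction adapts [3, Sec. 4], where convexity of the interaction gives $H\le0$. That sign is not available here, so we bound $P[e^H]$ by counting trees. The link with trees has a precedent in [9]: on a finite space, the homogeneous residual is a contraction of the rate function obtained there for Poisson Galton–Watson trees.

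**Step 1: expansion of $P[e^H]$.** Put $\phi=r\,(\varphi+\eta)$ and $L(x,y)=\lambda r(x)k(x,y)$. Then $\int L(x,y)\,dx=V(y)$ and $\int\phi=1-\mu[V]$. We have
$$P[e^H]=e^{N\mu[V]}N^{-N}Q,\qquad Q=\int\prod_{i=1}^N\Big(N\phi(x_i)+\sum_{j=1}^NL(x_i,x_j)\Big)e^{-V(x_i)}\,dx^{1:N}.$$
On expanding the product, each index $i$ either is a root or chooses a parent $j$. Each connected component of the resulting graph is a rooted tree or a directed cycle of rooted trees. The integral factorizes over the components.

Let $t(y)$ be the exponential generating sum of labelled rooted trees whose root is at $y$. Each vertex has weight $e^{-V}$, each edge has weight $L(\text{child},\text{parent})$, and all positions other than the root are integrated out. Truncating by height shows that $t$ is the increasing limit of
$$t_0=0,\qquad t_{n+1}(y)=\exp\Big(-V(y)+\int t_n(x)L(x,y)\,dx\Big).$$
By induction, $t\le1$.

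The exponential formula [10, Ch. II] states that the generating sum of all labelled structures is the exponential of that of the connected ones. We apply it to structures of any size whose cycles have length at most $N$. All weights are nonnegative, and $Q/N!$ is the term of size $N$. Using $t\le1$, we get
$$\frac Q{N!}\le\exp\Big(N\int\phi+\sum_{\ell=1}^N\frac{\tau_\ell}{\ell}\Big),\qquad\tau_\ell=\int L(x_1,x_2)\cdots L(x_\ell,x_1)\,dx^{1:\ell}.$$
Since $N!\,e^NN^{-N}\le e\sqrt N$, it follows that
$$\log P[e^H]\le(1+\log N)\big(1+\sup_\ell\tau_\ell\big).\tag{18}$$

**Step 2: the cycle weights are bounded.** Replacing $L$ by the conjugate kernel
$$\tilde L(x,y)=\lambda\sqrt{r(x)r(y)}\,e^{(|x|^2-|y|^2)/4}\,k(x,y)$$
does not change $\tau_\ell$. For real $a,b$,
$$\frac{(a-\rho b)^2}{2\sigma^2}-\frac{a^2-b^2}4\ge\frac{(1-\rho)^2}{4\sigma^2}(a^2+b^2).$$
As $h(b)=\rho b+o(b)$, we deduce that
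$$\tilde L(x,y)\le C\sqrt{r(x)r(y)}\,e^{-c(|x|^2+|y|^2)}.$$
Lemma 2 now gives $\tau_1\le C$ and $\iint\tilde L^2\le C$.

Restrict both kernels to a closed ball $B$. They define similar Hilbert–Schmidt operators on $L^2(B)$. Let $z_j$ be their nonzero eigenvalues, counted with algebraic multiplicity. A corresponding eigenfunction $f$ of $L$ is continuous. Evaluate its equation at a maximum of $|f|/\mu$ and use $\int L(x,y)\mu(y)\,dy\le\mu(x)$. This shows that $|z_j|\le1$.

For $\ell\ge2$, Lidskii's theorem identifies the cycle integral over $B^\ell$ with $\sum_jz_j^\ell$. Weyl's inequality states that $\sum_j|z_j|^2\le\iint\tilde L^2$ (see [18] for both results). The cycle integral over $B^\ell$ is thus at most $C$. Letting $B\uparrow\mathbb R^d$ gives $\tau_\ell\le C$. By (18), $\log P[e^H]\le C\log N$.

**Step 3: lower bound on $P[H]$.** Let $X_1,\dots,X_N$ be independent with law $\mu$, and condition on $X_1=x$. Put
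$$W_j=\frac{M\delta_{X_j}(x)}{M\mu(x)},\qquad W=\frac1{N-1}\sum_{j=2}^NW_j .$$
Then $M\pi^N(x)/M\mu(x)\ge(1-1/N)W$. Each $W_j$ has mean 1 and variance at most $C/M\mu(x)$. Jensen's inequality and the lower bound on $k$ give
$$-\log W\le C\Big(1+|x|^2+\frac1{N-1}\sum_{j=2}^N|X_j|^2\Big).\tag{19}$$
For $t>0$ we have $-\log t\le1-t+(1-t)^2+\mathbf 1_{\{t<1/2\}}\log(1/t)$. By (19) and exchangeability,
$$-\mathbb E\log W\le\frac C{NM\mu(x)}+C\,\mathbb E\big[(1+|x|^2+|X_2|^2)\mathbf 1_{\{W<1/2\}}\big].$$
The event $\{W<1/2\}$ is contained in $\{\sum_{j\ge3}W_j<(N-1)/2\}$. The latter is independent of $X_2$, and by Chebyshev's inequality has probability at most $C/(NM\mu(x))$ for $N\ge4$. Combining this with (19), we obtain
$$-\mathbb E\log W\le C(1+|x|^2)\min\Big(1,\frac1{NM\mu(x)}\Big).$$
Integrating over $x$ gives, for any $R\ge1$,
$$-P[H]\le C\Big(1+R^2I(R)+N\int_{|x|\ge R}|x|^2\,d\mu\Big).$$

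By Proposition 2, the last integral is at most $Ce^{-\Lambda(R)/2}$ in the linear case and at most $CR^{-c}$ in the power case. In the first case choose $R$ with $\Lambda(R)=2\log N$. In the second let $R$ be a small power of $N$. Since $I$ grows polynomially, (17) gives the result. ∎

### D.2 Proof of Proposition 8

Let $\Pi_1$ be the law of one particle under $\Pi^N$. Superadditivity of the divergence and Proposition 7 give $\mathrm{KL}(\Pi_1|\mu)\le\delta_n$. Here $\delta_n=n^{-1+o(1)}$ in the linear case and $\delta_n=Cn^{-c}$ in the power case, and we may assume that $\delta_n\ge1/n$. The divergence dominates the squared Hellinger distance, so for every Borel set $A$,
$$\big|\sqrt{\Pi_1(A)}-\sqrt{\mu(A)}\big|\le\sqrt{\delta_n}.\tag{20}$$
In particular, the median of $|x_1|$ under $\Pi^N$ is at most $C$ for large $n$.

In the linear case, fix $\varepsilon\in(0,1/2)$ and define $R>1$ by $\Lambda(R)=(1-2\varepsilon)\log n$. In the power case, let $R$ be a sufficiently small power of $n$. Since $\eta\le1/n$, Proposition 2 gives $T(R)\ge4\delta_n$ for large $n$. By (20),
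$$\Pi^N(|x_1|\ge R)\ge\delta_n\ge1/n .$$

Under a Poincaré inequality with constant $C_P$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $3e^{-t/\sqrt{C_P}}$ (see [2] and [1, Sec. 4.4]). Its mean and median differ by at most $\sqrt{C_P}$. We may assume that $g_{N,\eta}>0$, and apply these facts to $|x_1|$ with $C_P=(1+\alpha)/g_{N,\eta}$. This gives
$$\frac1n\le3e\,\exp\Big(-\frac{R-C}{\sqrt{C_P}}\Big),\qquad\text{and hence}\qquad g_{N,\eta}\le\frac{C(\log n)^2}{R^2}.$$
In the power case this is at most $Cn^{-c}$. In the linear case $\log R=\sqrt{(1-2\varepsilon)\beta\log n}$, and $\varepsilon$ is arbitrary. ∎
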